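# Importance weights of the unadjusted Langevin algorithm – a transition at growth exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unadjusted Langevin algorithm (ULA) samples from a perturbation $\rho_h$ of its target $\rho=e^{-U}$, and Markov chain importance sampling (MCIS) removes the bias with the weight $w=\rho/\rho_h$. For Gaussian targets, ULA has heavier tails than the target and $w$ is bounded. We ask how fast a smooth convex potential must grow for this to remain true. If $U$ grows faster than $|x|^{4/3}$, then $w$ is bounded at every stable step size. The exponent $4/3$ is sharp in every dimension $d\ge2$, while no growth condition is needed for $d=1$. For all smooth log-concave targets, $\log w$ grows at most like $\sqrt{U\log U}$, and this order is attained. Hence all moments of $w$ are finite and MCIS with exact weights is asymptotically normal. Without convexity, the variance of $w$ can be infinite at arbitrarily small step sizes.

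## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$, given through an unnormalized density,
$$d\mu(x)=\frac{\rho(x)}{\mathcal E}\,dx,\qquad \rho=e^{-U},\qquad \mathcal E=\int\rho(x)\,dx .$$
One of the simplest ways to approximate expectations $\mathbb E_\mu[f]$ is to discretize the Langevin diffusion and accept every move (Roberts and Tweedie, 1996).

**Algorithm 1.1 (ULA).** Fix a step size $h>0$ and put $T(x)=x-h\nabla U(x)$. From an initial point $X_1$, draw successively
$$X_{k+1}\sim q(\cdot|X_k),\qquad q(y|x)=\mathcal N(y;T(x),2hI_d).$$

Except in Theorem 3.5, we work in the following setting.

**Assumption 1.2.** The potential $U$ is convex, $\nabla U$ is $L$-Lipschitz, $\mathcal E<\infty$ and $0<h<2/L$. We normalize so that $U(0)=\min U=0$.

The chain is then geometrically ergodic (Appendix A.1), but its stationary distribution $\mu_h$ is in general not $\mu$. Schuster and Klebanov (2021) propose to correct the bias by importance sampling. Their central limit theorem (CLT) assumes that the importance weights have more than two moments. They expect this to be harmless, because Gaussian random walk proposals have heavier tails than the target, and they leave the case of ULA open.

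The tails of a random walk proposal come from a single convolution. Those of $\mu_h$ come from infinitely many steps, each with its own discretization error. We therefore ask: *for which targets does ULA really have heavier tails than the target, and by how much can it miss?*

Section 2 introduces the weight and Section 3 states the results. Earlier work is reviewed in Section 4, and Sections 5 and 6 contain examples and open questions. The proofs are collected in Appendix A.

## 2 The importance weight of ULA

**Definition 2.1.** Let $\rho_h(y)=\int q(y|x)\,d\mu_h(x)$ be the continuous, positive density of $\mu_h$. The *importance weight* and the *MCIS estimator* are
$$w=\frac{\rho}{\rho_h},\qquad S_K^{\rm IS}(f)=\frac{\sum_{k=1}^K w(Y_k)f(Y_k)}{\sum_{k=1}^K w(Y_k)},\qquad Y_k=X_{k+1}.$$

The weight is bounded exactly when $\mu_h\ge c\mu$ for some $c>0$. In that case ULA underestimates no probability by more than a fixed factor.

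**Remark 2.2.** A single step is easy to analyze. Let $M(x)=x+h\nabla U(x)$ and $D(y,x)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle\ge0$. Expanding the square gives
$$\rho(x)\,q(y|x)=\rho(y)\,e^{D(y,x)}\,\mathcal N(y;M(x),2hI_d).\tag{1}$$
Since $M$ is a $(1+hL)$-Lipschitz bijection, $\int\rho(x)q(y|x)\,dx\ge(1+hL)^{-d}\rho(y)$. So the proposals of the Metropolis adjusted Langevin algorithm have bounded weights under Assumption 1.2. After $n$ unadjusted steps the factor becomes $(1+hL)^{-nd}$, which says nothing about $\rho_h$.

## 3 Tail properties of the weight

### 3.1 Bounded weights and the critical exponent

**Theorem 3.1 (bounded weights).** Let Assumption 1.2 hold.

(i) Suppose that
$$\liminf_{|y|\to\infty}\frac{U(y)}{|y|^{4/3}}>\Big(\frac{400\sqrt d}{h}\Big)^{2/3}.$$
Then $w\le C\exp(-c|\nabla U|^2)$ for some $c,C>0$, and $w$ vanishes at infinity. If $U(y)/|y|^{4/3}\to\infty$, this holds for every $h\in(0,2/L)$.

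(ii) If $d=1$, then $w$ is bounded without any growth condition.

In dimension two and higher, the exponent cannot be lowered, and the condition on the constant cannot be dropped.

**Theorem 3.2 (unbounded weights).** Let $d\ge2$ and $L=1$.

(i) For each $p\in(1,4/3)$ there is a $C^\infty$ potential as in Assumption 1.2, with $\liminf_{|y|\to\infty}U(y)/|y|^p>0$, such that for **every** $h\in(0,2)$
$$\limsup_{|y|\to\infty}\frac{\log w(y)}{\sqrt{U(y)}}>0 .$$

(ii) For each fixed $h\in(0,2)$, the same holds with $p=4/3$ and a potential depending on $h$.

The proofs are in Appendices A.2, A.3 and A.6.

### 3.2 Worst-case growth and the central limit theorem

**Theorem 3.3 (worst-case growth).** Under Assumption 1.2,
$$\limsup_{|y|\to\infty}\frac{\log w(y)}{\sqrt{U(y)\log U(y)}}\le\sqrt{2d}.$$
For each $d\ge2$ there is a potential as in Assumption 1.2, with $L=1$, for which the left side is strictly positive for every $h\in(0,2)$.

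**Corollary 3.4 (moments and CLT).** Under Assumption 1.2:

(i) $\mathbb E_{\mu_h}[w^s]<\infty$ for all $s\ge1$. Equivalently, all Rényi divergences $D_s(\mu\|\mu_h)$ of finite order are finite.

(ii) For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $\mu(B)\le C_\epsilon\,\mu_h(B)^{1-\epsilon}$ for all Borel sets $B$.

(iii) If $f\in L^{2+\delta}(\mu)$ for some $\delta>0$, then $\sqrt K\,(S_K^{\rm IS}(f)-\mathbb E_\mu[f])$ converges in distribution to a centered normal law with finite variance.

Part (i) does not survive bounded perturbations of the potential.

**Theorem 3.5 (infinite variance without convexity).** Let $h\in(0,2)$ and $s>1$. There is a potential on $\mathbb R^2$ with $1$-Lipschitz gradient, differing from a convex function by a bounded one, for which $\mathcal E<\infty$, ULA is geometrically ergodic and $\mathbb E_{\mu_h}[w^s]=\infty$.

The proofs are in Appendices A.2 and A.6.

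### 3.3 Where the exponent comes from

This subsection is informal and is not used in the proofs. Consider a valley $U(x,z)=V(x)+F(\Theta(x),z)$ whose cross-section $F(\theta,\cdot)$ runs through a closed loop of potentials whenever $\theta$ increases by one. If $\Theta$ varies slowly, the coordinate $z$ equilibrates and exerts a mean force on $x$.

For the exact diffusion, this force is the derivative of a free energy, so it does no work over a loop. We show that ULA has no such free energy (Lemma A.3). Each turn of a suitable loop multiplies $w$ by a fixed factor greater than one.

Convexity limits the number of turns, since it requires $\Theta'^2\lesssim V''$. For $V\approx x^p$ there are about $x^{p/2}$ turns before the point $x$. On the other hand, discretization lowers $\log w$ by an amount of order $h|\nabla U|^2\approx hx^{2p-2}$ (Lemma A.2). The two exponents agree at $p=4/3$.

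## 4 Related work

The weight $w$, the estimator $S_K^{\rm IS}$ and its CLT under moment assumptions are taken from Schuster and Klebanov (2021). Corollary 3.4 verifies these assumptions for all smooth log-concave targets. Reweighting all Metropolis–Hastings proposals was considered earlier by Tan (2006). Aeckerle-Willems et al. (2026) treat estimated importance densities and stabilize the weights with a defensive mixture.

The closest work on the tails of $\mu_h$ is that of Altschuler and Talwar (2022). They prove sub-exponential and sub-Gaussian *upper* bounds for convex and strongly convex potentials. In their Section 5.2 they point out the lack of techniques for transferring lower bounds from $\mu$ to $\mu_h$, and suspect that $\mu_h$ concentrates no better than $\mu$. Corollary 3.4(ii) confirms this on the logarithmic scale for each fixed target. Theorem 3.2 shows that it fails if one asks for a constant factor on all events.

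Brešar et al. (2025) estimate the tails of $\mu_h$ in the heavy-tailed, subgeometric regime. Lemaire and Menozzi (2010) give Gaussian upper and lower bounds for Euler schemes at finite times.

Much work bounds the bias of ULA for small step sizes, for example Durmus and Moulines (2017), Chewi et al. (2022) and Pedrotti and Whalley (2026). Ganesh and Talwar (2020) control Rényi divergences in both directions for an iterate of ULA. They assume strong convexity and choose the step size according to the order of the divergence. Our results hold at a fixed step size anywhere in the stable range, need no strong convexity and cover all orders at once. They give no rate as $h\to0$.

Several of our tools are borrowed. Climbing along the reversed gradient flow is the classical strategy of Freidlin and Wentzell (2012). Lower bounds on densities through controlled bridges go back to the logarithmic transformation; see Sheu (1991). Lemma A.4 uses a perturbed Lyapunov function in the sense of Kushner (1984). Sivak et al. (2013) treat discretized Langevin dynamics as a nonequilibrium process, and geometric phases of slowly driven Markov processes are known in physics (Sinitsyn and Nemenman, 2007). We know of no earlier use of such a phase in studying the tails of ULA.

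## 5 Examples

**Gaussian target.** For $U(x)=ax^2/2$, the law $\mu_h$ is Gaussian with precision $a(1-ha/2)$. Thus $w\propto\exp(-h\,U'^2/4)$, which is the form of the bound in Theorem 3.1(i). The opposite divergence $D_s(\mu_h\|\mu)$ is infinite for $s\ge2/(ha)$, so Corollary 3.4(i) holds in one direction only.

**Logistic regression.** The negative log-likelihood is convex and nonnegative and has a Lipschitz gradient. Take the prior potential $\sum_i(1+x_i^2)^{p/2}$ with $1\le p\le2$. For $p>4/3$, the weight is bounded at every stable step size. For $p\le4/3$, all its moments are finite. Our results do not decide whether it is bounded for these particular targets when $d\geq 2$.

## 6 Conclusion and outlook

For smooth log-concave targets, the exact MCIS weight of ULA never has infinite variance. Boundedness is guaranteed in dimension one and for potentials growing faster than $|x|^{4/3}$, and it can fail otherwise.

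We have not optimized the constants $400$ and $\sqrt{2d}$, and we give no useful numerical bound on $\sup w$. Our results concern the exact weight. The estimator in which $\rho_h$ is replaced by an empirical mixture is not analyzed here. It would be interesting to know whether unadjusted kinetic Langevin schemes have critical exponents of their own.

## A Proofs

We write $P$ for the transition operator of ULA and $\xi,\xi_k$ for independent standard Gaussian vectors. Constants $c,C>0$ may change from line to line. Statements about second derivatives hold almost everywhere.

### A.1 Preliminaries

Since $q$ is positive and continuous, ULA is irreducible and aperiodic, and compact sets are small. We use three standard facts about such chains.

- **(F1)** If $1\le\mathcal V<\infty$ and $P\mathcal V\le(1-c)\mathcal V+C\mathbf 1_B$ with $B$ compact, the chain is Harris positive and geometrically ergodic (Meyn and Tweedie, 2009, Theorems 11.3.4 and 15.0.1).
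- **(F2)** If the chain is Harris positive and $P\mathcal V\le\mathcal V-\Psi+C$ with finite $\mathcal V,\Psi\ge0$, then $\mathbb E_{\mu_h}[\Psi]\le C$ (ibid., Theorem 14.3.7).
- **(F3)** Under the conclusion of (F1), ergodic averages of any function in $L^{2+\epsilon}(\mu_h)$, $\epsilon>0$, satisfy a CLT (Chan and Geyer, 1994, Theorem 2).

Under Assumption 1.2 the sublevel sets of $U$ are compact. Let $R=\max\{|x|:U(x)\le1\}$. Convexity gives $U(x)\le\langle x,\nabla U(x)\rangle$, and also $U(x/U(x))\le1$ when $U(x)\ge1$. Hence
$$|\nabla U(x)|\ge U(x)/|x|\ge1/R\qquad\text{if }U(x)\ge1.\tag{2}$$

Co-coercivity of $\nabla U$ shows that $T$ is $1$-Lipschitz and that $|T(x)|^2\le|x|^2-h(2-hL)U(x)$. Thus $|T(x)|\le|x|-c$ for $|x|>R$. For $\mathcal V(x)=\exp(\lambda\sqrt{1+|x|^2})$, Gaussian concentration gives
$$P\mathcal V(x)\le\exp\big(\lambda\sqrt{1+|T(x)|^2+2hd}+h\lambda^2\big).$$
So (F1) applies when $\lambda$ is small.

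### A.2 Upper bounds in any dimension

The first lemma turns an arbitrary deterministic path into a lower bound on $\rho_h$.

**Lemma A.1.** Let $y_0,\dots,y_n\in\mathbb R^d$, put $a_k=y_{k-1}-T(y_k)$, and let $B$ be the ball of radius $\sqrt{2hd}$ around $y_n$. Then
$$\log\rho_h(y_0)\ge\log\mu_h(B)-\frac d2\log(4\pi ehn)-\sum_{k=1}^n\frac{|a_k|^2}{4h}-\sqrt{\frac d{2h}}\sum_{k=1}^n\frac{|a_k|}{\sqrt k}.$$

*Proof.* Fix $x\in B$. Starting from $Z_n=x$, define for $k=n,\dots,1$
$$D_k=T(Z_k)-T(y_k),\qquad Z_{k-1}=y_{k-1}+\tfrac{k-1}kD_k+\sqrt{2h\tfrac{k-1}k}\,\xi_k .$$
Then $Z_0=y_0$. Since $|D_k|\le|Z_k-y_k|$, downward induction gives $\mathbb E|D_k|^2\le\mathbb E|Z_k-y_k|^2\le2hdk$. Moreover,
$$Z_{k-1}-T(Z_k)=a_k-D_k/k+\sqrt{2h\tfrac{k-1}k}\,\xi_k .$$
The mean square of this vector is at most $|a_k|^2+2|a_k|\sqrt{2hd/k}+2hd$. Therefore
$$\mathbb E\log q(Z_{k-1}|Z_k)\ge-\frac d2\log(4\pi eh)-\frac{|a_k|^2}{4h}-\sqrt{\frac d{2hk}}\,|a_k| .$$

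The joint density $\varpi$ of $(Z_{n-1},\dots,Z_1)$ is positive, and its entropy is
$$-\mathbb E\log\varpi=\sum_{k=2}^n\frac d2\log\Big(4\pi eh\frac{k-1}k\Big)=\frac d2\big((n-1)\log(4\pi eh)-\log n\big).$$
The $n$-step transition density equals $q^n(y_0|x)=\mathbb E\big[\varpi^{-1}\prod_kq(Z_{k-1}|Z_k)\big]$. Apply Jensen's inequality to its logarithm, and use $\rho_h(y_0)\ge\int_Bq^n(y_0|x)\,d\mu_h(x)$. ∎

Next we find a path whose cost falls short of $U(y)$ by a multiple of $h|\nabla U(y)|^2$.

**Lemma A.2.** Let $\dot x(t)=-\nabla U(x(t))$ with $x(0)=y$, and let $g=|\nabla U(y)|>0$. There is $s\in[0,1]$ such that the points $y_0=y$ and $y_k=x((k+s)h)$, $k\ge1$, satisfy
$$\sum_{k\ge1}\frac{|a_k|^2}{4h}\le U(y)-\frac{hg^2}{100},\qquad |a_1|\le3hg,\qquad|a_k|\le2hg\quad(k\ge2).$$

*Proof.* Put $v(t)=|\nabla U(x(t))|^2$. The gradient flow of a convex function is nonexpansive, so $v$ is nonincreasing. Also, $v$ is $2Lg^2$-Lipschitz and $\int_0^\infty v\le U(y)$.

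Let $t_0=0$, $t_k=(k+s)h$ and $I_k=\int_{t_{k-1}}^{t_k}v$. We have
$$a_k=\int_{t_{k-1}}^{t_k}\nabla U(x(t))\,dt+h\nabla U(y_k).$$
This gives the bounds on $|a_k|$. By Cauchy–Schwarz it also gives $|a_k|^2\le(t_k-t_{k-1}+h)(I_k+hv(t_k))$. For a step of length $h$, this reads
$$\frac{|a_k|^2}{4h}\le I_k-\frac12\big(I_k-hv(t_k)\big),\qquad\text{where } I_k-hv(t_k)\ge0.\tag{3}$$
It suffices to choose $s$ so that the saving $\sum_k(I_k-|a_k|^2/4h)$ is at least $hg^2/100$.

*Case 1: $v(2h)\le\frac25g^2$.* Take $s=0$ and let $\delta_k=v(t_{k-1})-v(t_k)$. The Lipschitz bound gives $I_k-hv(t_k)\ge\delta_k^2/(4Lg^2)$. Since $\delta_1+\delta_2\ge\frac35g^2$ and $hL<2$, the saving is at least
$$\frac{\delta_1^2+\delta_2^2}{8Lg^2}\ge\frac{9g^2}{400L}\ge\frac{hg^2}{100}.$$

*Case 2: $v(2h)>\frac25g^2$.* Since $t_1v(t_1)\le I_1\le t_1g^2$, the first step satisfies
$$\frac{|a_1|^2}{4h}\le\frac{(t_1+h)^2}{4ht_1}I_1\le I_1+\frac{s^2hg^2}4 .$$
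Use (3) for $k\ge2$ and average over $s\in[0,1]$. Because $\int_0^1h\sum_{k\ge2}v((k+s)h)\,ds=\int_{2h}^\infty v$, the average saving is at least
$$\frac12\int_0^1\!\!\int_{(1+s)h}^{2h}v(t)\,dt\,ds-\frac{hg^2}{12}\ge\frac{hv(2h)}4-\frac{hg^2}{12}\ge\frac{hg^2}{60}.\qquad∎$$

*Proof of Theorem 3.1(i) and of the upper bound in Theorem 3.3.* Fix $u_0\ge1$, let $U(y)>u_0$, and let $n$ satisfy $U(x(nh))\le u_0$. Then the point $y_n$ of Lemma A.2 lies in a fixed compact set, so $\mu_h(B)\ge c$. The two lemmas yield
$$\log w(y)\le C+\frac d2\log n-\frac{hg^2}{100}+\sqrt{\frac d{2h}}\sum_{k=1}^n\frac{|a_k|}{\sqrt k}.\tag{4}$$

For Theorem 3.3, take $u_0=1$. By (2) we may choose $n=\lceil R^2U(y)/h\rceil$. Since $\sum|a_k|^2\le4hU(y)$, Cauchy–Schwarz bounds the last term of (4) by $\sqrt{2d\,U(y)(1+\log n)}$. This proves the upper bound.

For Theorem 3.1(i), choose $a$ and $u_0$ such that $ha^{3/2}>400\sqrt d$ and $U(x)\ge a|x|^{4/3}$ on $\{U\ge u_0\}$. On this set, (2) gives $|\nabla U|^2\ge a^{3/2}\sqrt U$. So $\sqrt{U(x(t))}$ decreases at rate at least $a^{3/2}/2$ until $U$ reaches $u_0$.

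We may therefore take $n=\lceil2a^{-3/2}\sqrt{U(y)}/h\rceil$, which satisfies $hn\le2a^{-3}g^2+h$. Lemma A.2 gives $\sum_{k\le n}|a_k|/\sqrt k\le4hg\sqrt n$. Hence the last term of (4) is at most
$$\sqrt{8dhn}\;g\le4\sqrt d\,a^{-3/2}g^2+\sqrt{8dh}\;g .$$
The claim follows because $4\sqrt d\,a^{-3/2}<h/100$ and $g\to\infty$ as $|y|\to\infty$. ∎

*Proof of Corollary 3.4.* The upper bound of Theorem 3.3 gives $w\le C_\epsilon e^{\epsilon U}$ for every $\epsilon>0$, and $\int e^{-U/2}<\infty$ by (2). Thus $\mathbb E_{\mu_h}[w^s]=\int w^{s-1}\rho<\infty$, which is (i). Part (ii) is Hölder's inequality applied to $\mathcal E\mu(B)=\int_Bw\,d\mu_h$.

For (iii), let $\bar f=f-\mathbb E_\mu[f]$ and $0<\epsilon<\delta$. By Hölder's inequality,
$$\mathbb E_{\mu_h}|\bar fw|^{2+\epsilon}=\mathcal E\,\mathbb E_\mu\big[|\bar f|^{2+\epsilon}w^{1+\epsilon}\big]<\infty .$$
Apply (F3) to the centered function $\bar fw$ and the ergodic theorem to $w$, and conclude with Slutsky's lemma. ∎

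### A.3 Dimension one

*Proof of Theorem 3.1(ii).* By continuity and reflection, it suffices to bound $w$ on $[R,\infty)$. The definition of $\rho_h$ gives $ce^{-Cy^2}\le\rho_h(y)\le C$, so $|\log w(y)|\le C(1+y^2)$.

*Step 1: one backward step.* Let $Y'=M^{-1}(y+\sqrt{2h}\,\xi)$. Stationarity, (1) and a change of variables give
$$\frac1{w(y)}=\mathbb E\Big[\frac{e^{D(y,Y')}}{M'(Y')\,w(Y')}\Big].$$
By Jensen's inequality, $\log w(y)\le\mathbb E\log w(Y')+\mathbb E[\log M'(Y')-D(y,Y')]$.

For $u\in\mathbb R$, put $t=(y-M(u))/\sqrt{2h}$ and $\beta=\sqrt{h/2}\,U'(u)$, so that $y-u=\sqrt{2h}\,(t+\beta)$. Let $\phi$ and $\bar\Phi$ denote the standard normal density and tail function. Then $\mathbb P(Y'<u)=\bar\Phi(t)$, and $Y'$ has density $M'(u)\phi(t)/\sqrt{2h}$.

We have $D(y,x)\ge\int_x^\infty(y-u)_+U''(u)\,du$. Also $M'\log M'\le2hU''$, because $M'=1+hU''\in[1,3]$. Consequently
$$\mathbb E[\log M'(Y')-D(y,Y')]\le\sqrt{2h}\int U''(u)\big[\phi(t)-(t+\beta)_+\bar\Phi(t)\big]\,du .$$

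Let $y\ge0$. By the Mills ratio bound $\phi(t)\le(1+t_+)\bar\Phi(t)$, the bracket can be positive only if $\beta<1+|t|$. If $\beta<0$, then $u<0\le y$, so $|\beta|<t$. Thus the bracket is positive only where $|\beta|\le1+|t|$, and there it is at most $Ce^{-\beta^2/8-t^2/4}$. For $y\ge R$ we obtain
$$\log w(y)\le\mathbb E[\log w(Y');\,Y'\ge R]+\psi(y),\tag{5}$$
where
$$\psi(y)=C\int U''(u)\,e^{-\beta^2/8}e^{-(y-M(u))^2/8h}\,du+\mathbb E\big[|\log w(Y')|;\,Y'<R\big].$$
Substituting $\beta$ for $u$ shows that $\int U''e^{-\beta^2/8}\,du<\infty$. By Cauchy–Schwarz, the second term of $\psi$ has Gaussian decay as $y\to\infty$. Hence $\sum_{j\ge0}\sup_{[R+j,R+j+1]}\psi<\infty$.

*Step 2: iteration.* Run the chain $y\mapsto Y'$ from $\tilde Y_0=y\ge R$ until the first time $\tau$ with $\tilde Y_\tau<R$. Its increments are $\sqrt{2h}\,\xi_{k+1}-hU'(\tilde Y_{k+1})$. By (2), for $k+1<\tau$ they are bounded above by the increments $\sqrt{2h}\,\xi_{k+1}-h/R$ of a random walk $(S_k)$ with negative drift.

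By the strong Markov property, the expected number of visits to any unit interval before $\tau$ is at most $\sum_{j\ge0}\mathbb P(S_j\ge-1)<\infty$. Iterating (5) therefore gives
$$\log w(y)\le\mathbb E[\log w(\tilde Y_n);\,\tau>n]+C,$$
with $C$ independent of $y$ and $n$. On $\{\tau>n\}$ we have $R\le\tilde Y_n\le y+S_n$, so the expectation tends to zero as $n\to\infty$. ∎

### A.4 ULA has no free energy

From now on $h\in(0,2)$ and $r=1-h/4$. Call $G\in C^\infty(\mathbb R^2)$ *admissible* if $G(\theta,z)=0$ for $\theta\le0$, and $G$ and its partial derivatives of orders one and two are bounded by $1/8$ in absolute value. Put
$$F_0(z)=\frac{z^2}4+\frac{\cos z-1}8,\qquad F(\theta,z)=F_0(z)+G(\theta,z).$$
Then $\partial_z^2F\in[\frac14,\frac34]$, so the map $z\mapsto z-h\,\partial_zF(\theta,z)$ is $r$-Lipschitz.

Let $P_\theta$ and $\nu_\theta$ be the transition operator and stationary law of ULA for $F(\theta,\cdot)$. Driving two chains by the same noise gives, for $1$-Lipschitz $f$ and uniformly in $\theta$ and $n$,
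$$\begin{gathered}P_\theta|\cdot|(z)\le r|z|+C,\qquad|P_\theta^nf(z)-\nu_\theta(f)|\le Cr^n(1+|z|),\\ |P_\theta^nf(z)-P_{\tilde\theta}^nf(\tilde z)|\le|z-\tilde z|+|\theta-\tilde\theta|.\end{gathered}\tag{6}$$
Define the mean force and its work by
$$\gamma(\theta)=\nu_\theta\big(\partial_\theta G(\theta,\cdot)\big),\qquad\Gamma(\theta)=\int_0^\theta\gamma .$$
Then $|\gamma|\le\frac18$, and $\gamma$ is $\frac14$-Lipschitz by (6).

**Lemma A.3.**

(i) There are admissible functions $G_1,G_2,\dots$, each supported in $0<\theta<1$, such that for every $h\in(0,2)$ at least one of them has $\Gamma(1)>0$.

(ii) Let $0<\theta_1<\theta_2<\dots$ with $\theta_{n+1}/\theta_n\to\infty$. There is an admissible $G$ such that $\limsup_n\Gamma(\theta_n)/\theta_n>0$ for every $h\in(0,2)$.

*Proof.* Fix $h$. Let $Q$ and $\nu$ be the transition operator and stationary law of ULA for $F_0$. Let $\Lambda=1-hF_0''$, regarded also as a multiplication operator on $L^2(\nu)$. We have $\|Q\|\le1$ and $\|\Lambda\|\le r$. Let $\mathcal T=\{\cos kz,\sin kz:k\in\mathbb Q\}$.

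*Step 1: linear response.* For $g$ in the span of $\mathcal T$ and small $\delta$, let $(Z_k^\delta)_{k\in\mathbb Z}$ be the stationary chain for $F_0+\delta g$. Use the same noise for all $\delta$, and write $Z_k=Z^0_k$. Contraction gives $|Z_k^\delta-Z_k|\le4\|g'\|_\infty|\delta|$. By Taylor's formula,
$$Z_{k+1}^\delta-Z_{k+1}=\Lambda(Z_k)(Z_k^\delta-Z_k)-h\delta g'(Z_k)+O(\delta^2).$$
Solving this recursion gives
$$Z_0^\delta-Z_0=-h\delta\sum_{k\ge1}g'(Z_{-k})\Lambda(Z_{-k+1})\cdots\Lambda(Z_{-1})+O(\delta^2).$$
Hence, for $f\in\mathcal T$,
$$\mathbb Ef(Z_0^\delta)=\nu(f)-h\delta\langle g',\mathcal Rf'\rangle_\nu+O(\delta^2),\qquad\mathcal R=Q(I-\Lambda Q)^{-1}.\tag{7}$$
The error is uniform when $\|g'\|_\infty$ and $\|g''\|_\infty$ stay bounded.

*Step 2: the response is not symmetric.* If $\mathcal R=\mathcal R^*$, then $(I-Q^*\Lambda)Q=Q^*(I-\Lambda Q)$, that is, $Q=Q^*$. This is the detailed balance equation $\nu(z)q(z'|z)=\nu(z')q(z|z')$. Applying $\partial_z\partial_{z'}\log$ to both sides gives $\Lambda(z)=\Lambda(z')$ for all $z,z'$. This is false, because $F_0$ is not quadratic.

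By uniqueness of the Fourier transform, the derivatives of functions in $\mathcal T$ span a dense subspace of $L^2(\nu)$. So there are $f,g\in\mathcal T$ with
$$\omega:=\langle g',\mathcal Rf'\rangle_\nu-\langle f',\mathcal Rg'\rangle_\nu>0 .$$

*Step 3: small loops.* Fix $\alpha,\beta\in C_c^\infty((0,1))$ with $\int\alpha\beta'=1$, and let $G=\delta\,(\alpha(\theta)f(z)+\beta(\theta)g(z))$. Then $\gamma=\delta\,(\alpha'\nu_\theta(f)+\beta'\nu_\theta(g))$. Insert (7) and integrate over $\theta$. Since $\int\alpha'\beta=-1$ and exact derivatives integrate to zero,
$$\Gamma(1)=h\delta^2\omega+O(\delta^3).$$
The admissible functions of this form with $f,g\in\mathcal T$ and $1/\delta\in\mathbb N$ form a countable family that does not depend on $h$. This proves (i).

For (ii), choose indices $j_n$ that take every value infinitely often. On each interval $[m,m+1]\subset[\theta_{n-1},\theta_n]$ with $m\in\mathbb N$, let $G$ be the translate of $G_{j_n}$. Set $G=0$ elsewhere. Then $\Gamma(\theta_n)/\theta_n$ differs from the value $\Gamma(1)$ of $G_{j_n}$ by $O((1+\theta_{n-1})/\theta_n)$, which tends to zero. ∎

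### A.5 A Lyapunov function along the valley

**Lemma A.4.** Fix $h$, an admissible $G$ and $\eta\in(0,1]$. There is $\varepsilon>0$ with the following property.

Let $V,\Theta:\mathbb R\to\mathbb R$ have Lipschitz derivatives, with $|V''|\le\frac12$ and $|\Theta'|\le1$. Put
$$U(x,z)=V(x)+F(\Theta(x),z),\qquad A=V+\Gamma(\Theta)-\eta\Theta,\qquad b=A'\Theta',\qquad\sigma=1+A'.$$
Suppose that on some half-line $[x_*,\infty)$
$$A'>0,\qquad\Theta'>0,\qquad\sigma\Theta'\le\varepsilon,\qquad\sigma^2|A''|\le\varepsilon b,\qquad|\Theta''|\le\Theta'^2.\tag{8}$$
Then there is a function $\mathcal V$ with $0\le\mathcal V\le C(1+|z|)(1+e^{A}\mathbf 1_{x\ge x_*})$ such that
$$P\mathcal V\le\mathcal V-\Psi+C,\qquad\Psi=(1+|z|)\big(1+b\,e^{A}\mathbf 1_{x\ge x_*}\big).$$

*Proof.* In Steps 1 to 3, the constants do not depend on $\varepsilon$, $V$ or $\Theta$, and $\varepsilon\le\frac12$.

*Step 1: a corrector.* The function $\varphi(\theta,z)=\partial_\theta G(\theta,z)-\gamma(\theta)+\eta$ is Lipschitz and satisfies $|\varphi|\le2$ and $\nu_\theta(\varphi)=\eta$. Put
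$$\chi(\theta,z)=\lambda|z|+h\sum_{k=0}^{n-1}\big(2-P_\theta^k\varphi\big)(\theta,z).$$
By (6), $\chi$ is jointly Lipschitz, $0\le\chi\le C(1+|z|)$, and
$$P_\theta\chi-\chi-h\varphi\le-\lambda(1-r)|z|+C\lambda-h\eta+Cr^n(1+|z|).$$
Choose first $\lambda$ small and then $n$ large. For some $c_0>0$ we get
$$P_\theta\chi-h\varphi\le\chi-2c_0(1+|z|).\tag{9}$$

*Step 2: exponential tilting.* Replace $A$ and $\Theta$ to the left of $x_*$ by their tangent lines at $x_*$, leaving $U$ and $P$ unchanged. Then (8) holds on all of $\mathbb R$. Define
$$W(x,z)=e^{A(x)}\big(1+b(x)\chi(\Theta(x),z)\big).$$

Fix $(x,z)$ with $x\ge x_*$ and put $\theta=\Theta(x)$. Functions without arguments are evaluated at this point. We have $\partial_xU=A'+\Theta'\varphi$. So the next state $(x+\Delta,Z')$ has independent coordinates, with $\Delta\sim\mathcal N(-hA'-h\Theta'\varphi,2h)$ and $Z'\sim P_\theta(z,\cdot)$.

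Since $\mathbb Ee^{A'\Delta}=e^{-hb\varphi}$, tilting the law of $\Delta$ by $e^{A'\Delta}$ gives
$$e^{-A}PW=e^{-hb\varphi}\,\tilde{\mathbb E}\Big[e^{S}\big(1+b(x+\Delta)\chi(\Theta(x+\Delta),Z')\big)\Big].\tag{10}$$
Here $S=A(x+\Delta)-A-A'\Delta$, and under $\tilde{\mathbb E}$ we have $\Delta=hA'-h\Theta'\varphi+\sqrt{2h}\,\xi$.

*Step 3: error terms.* By (8), on all of $\mathbb R$,
$$b\le\varepsilon,\qquad|\sigma'|\le\varepsilon^2,\qquad|b'|\le2b\Theta'\le2\varepsilon b/\sigma .$$
Let $\sigma_*$ be the minimum of $\sigma$, and $b^*$ the maximum of $b$, between $x$ and $x+\Delta$. Put $N=1+|\xi|$. From $|\Delta|\le2(\sigma_*+\varepsilon^2|\Delta|)+4+2|\xi|$ we get $|\Delta|\le12\sigma_*N$. It follows that
$$b^*\le\min(\varepsilon,be^{24\varepsilon N}),\qquad|S|\le72\varepsilon b^*N^2,$$
$$|b(x+\Delta)-b|\le24\varepsilon b^*N,\qquad|\Theta(x+\Delta)-\theta|\le12\varepsilon N .$$
Together with $|e^S-1|\le|S|e^{|S|}$, these bounds show that the integrand in (10) is at most
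$$1+b\chi(\theta,Z')+C\varepsilon b\,N^2e^{C\varepsilon N^2}(1+|Z'|).$$

For small $\varepsilon$, the factor $N^2e^{C\varepsilon N^2}$ has bounded expectation, and it is independent of $Z'$. Also $e^{-hb\varphi}\le1-hb\varphi+C\varepsilon b$. Thus
$$e^{-A}PW\le1+b\,(P_\theta\chi-h\varphi)+C\varepsilon b(1+|z|).$$
Choose $\varepsilon$ so that $C\varepsilon\le c_0$. Then (9) yields
$$PW\le W-c_0\,b\,e^A(1+|z|)\qquad\text{for }x\ge x_* .$$

*Step 4: the region $x<x_*$.* The map $x\mapsto x-hV'(x)$ is nondecreasing, so the first coordinate of the next state is at most $C+\sqrt{2h}\,\xi$. The modified $A$ is increasing and $|A''|\le\varepsilon^2$. Hence $PW\le C(1+|z|)$ in this region.

By the first inequality in (6), the function $\mathcal V=W/c_0+C_1|z|$ has the required properties when $C_1$ is large. ∎

### A.6 The counterexamples

*Proof of Theorem 3.2 and of the lower bound in Theorem 3.3.* It suffices to treat $d=2$. For $d>2$, add the potential $\sum_{i\ge3}y_i^2/4$, so that the weight factorizes, and evaluate at $y_3=\dots=y_d=0$.

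*Step 1: a family of convex valleys.* Let $\ell:\mathbb R\to[2,\infty)$ be even and $1$-Lipschitz. Define $\Theta$ and $V$ by
$$\Theta'=1/\ell,\qquad V''=1/\ell^2,\qquad\Theta(0)=V(0)=V'(0)=0.$$
Then $|\Theta''|\le\Theta'^2$. For any admissible $G$, the potential $U(x,z)=V(x)+F(\Theta(x),z)$ satisfies
$$\frac3{4\ell^2}\le\partial_x^2U\le\frac5{4\ell^2},\qquad|\partial_x\partial_zU|\le\frac1{8\ell},\qquad\frac14\le\partial_z^2U\le\frac34 .$$
So $0\preceq\nabla^2U\preceq I$. Moreover, $U$ grows at least linearly, $U(0)=0$ and $\nabla U(0)=0$. Hence Assumption 1.2 holds with $L=1$.

*Step 2: a lower bound on the weight.* Let $G$ be given by Lemma A.3(ii) for a sequence $\theta_n=\Theta(x_n)$ specified below. Fix $h$, put $\eta=\frac13\limsup_n\Gamma(\theta_n)/\theta_n$, and take $\varepsilon$ from Lemma A.4.

The bounds on $\gamma$ give $|A'-V'|\le1$ and $|A''|\le3/\ell^2$. Wherever $V'\ge2$, it follows that
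$$A'\ge V'/2\ge1,\qquad\sigma\Theta'\le2V'/\ell,\qquad\sigma^2|A''|/b\le24V'/\ell .$$
Thus (8) holds on a half-line as soon as
$$V'(x)\to\infty\quad\text{and}\quad\limsup_{x\to\infty}V'(x)/\ell(x)<\varepsilon/24.\tag{11}$$
In that case, Lemma A.4 and (F2) give
$$\int_{x\ge x_*}b\,e^{A-U}w^{-1}\,dx\,dz<\infty .$$

Restrict the integral to the square $[x_n,x_n+1]\times[0,1]$. For large $n$, on this square $b\ge1/(1+\ell(x_n))$ and $A-U=\Gamma(\theta_n)-\eta\theta_n+O(1)$. We have $\Gamma(\theta_n)\ge2\eta\theta_n$ for infinitely many $n$. For these $n$, the square contains a point $y_n$ with
$$\log w(y_n)\ge\eta\,\Theta(x_n)-\log\ell(x_n)-C,\qquad U(y_n)=V(x_n)+O(V'(x_n)).\tag{12}$$

*Step 3: power growth.* Take $\theta_n=n!$, so that $G$, $\eta$ and $\varepsilon$ do not depend on $\ell$. For $1<p\le4/3$ and $\kappa\ge2$, let
$$\ell(x)=\kappa(\kappa^4+x^2)^{(2-p)/4}.$$
This function is smooth, and $|\ell'|\le\kappa^{1-p}\le1$. As $x\to\infty$,
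$$V\sim\frac{x^p}{\kappa^2p(p-1)},\qquad V'\sim\frac{x^{p-1}}{\kappa^2(p-1)},\qquad\Theta\sim\frac{2x^{p/2}}{\kappa p},\qquad\frac{V'}\ell\sim\frac{x^{3p/2-2}}{\kappa^3(p-1)} .$$
Since $F\ge z^2/4-1$, we have $\liminf U(y)/|y|^p>0$.

If $p<4/3$, then (11) holds with $\kappa=2$ for every $h$. If $p=4/3$, it holds for the given $h$ once $\kappa$ is large. In both cases $\Theta/\sqrt V$ has a positive limit and $\log\ell=o(\Theta)$. So (12) proves Theorem 3.2.

*Step 4: the logarithmic factor.* We construct $\ell$ on $[0,\infty)$ in stages, starting from $x_0=0$ and $\ell(0)=2$. Given $\ell$ on $[0,x_{n-1}]$, choose a large number $m=m_n$. Let $\ell$ rise with slope $1$ to the value $m$ and then fall with slope $-1/m$ to the value $m^{2/3}$. Call the endpoint $x_n$.

Keep the earlier stages fixed and let $m\to\infty$. The rising piece has length at most $m$. On it, $V'$ increases by at most $1/\ell(x_{n-1})$ and $\Theta$ by at most $\log m$. The falling piece has length at most $m^2$. On it, $V'=m/\ell+O(1)$ and $\int1/\ell=\frac13m\log m$. Therefore
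$$\Theta(x_n)\sim\tfrac13m\log m,\qquad V(x_n)\sim\tfrac13m^2\log m,\qquad V'(x_n)\sim m^{1/3}.$$

On the falling piece, $V'/\ell=O(m^{-1/3})$. The same bound holds on the next rising piece, whatever its length. If $m_n$ increases fast enough, then $V'\to\infty$, $V'/\ell\to0$, $\Theta(x_{n+1})/\Theta(x_n)\to\infty$, and
$$\frac{\Theta(x_n)}{\sqrt{V(x_n)\log V(x_n)}}\to\frac1{\sqrt6},\qquad\log\ell(x_n)=o(\Theta(x_n)).$$
Now choose $G$ for the sequence $\theta_n=\Theta(x_n)$. Condition (11) holds for every $h$, and (12) completes the proof of Theorem 3.3. ∎

*Proof of Theorem 3.5.* By Lemma A.3(i), choose $G_j$ with $\gamma_0:=\Gamma(1)>0$. Let $G$ repeat $G_j$ on every interval $[m,m+1]$ with integer $m\ge0$. Then $\Gamma(\theta)-\gamma_0\theta$ is bounded for $\theta\ge0$. Put $\eta=\gamma_0(1-1/s)$.

Fix a smooth even function $\zeta\ge0$ with $\zeta(x)=|x|$ for $|x|\ge1$. For $\kappa>0$, set
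$$\Theta=\kappa\zeta,\qquad V=(\gamma_0+\eta)\Theta-\Gamma(\Theta),\qquad U(x,z)=V(x)+F(\Theta(x),z).$$
Then $U=\eta\kappa|x|+z^2/4+O(1)$, and $A=\gamma_0\kappa x$ for $x\ge1$. The derivatives $V''$, $\partial_x^2U$ and $\partial_x\partial_zU$ are $O(\kappa)$. For small $\kappa$, the gradient of $U$ is therefore $1$-Lipschitz, and (8) holds with $x_*=1$ and constant $b$.

Take $\mathcal V$ and $\Psi$ from Lemma A.4, and put
$$\bar{\mathcal V}=1+\mathcal V(x,z)+\mathcal V(-x,z),\qquad\bar\Psi=\Psi(x,z)+\Psi(-x,z).$$
Since $U$ is even in $x$, we have $P\bar{\mathcal V}\le\bar{\mathcal V}-\bar\Psi+C$. Since $b$ is constant, $\bar\Psi\ge c\bar{\mathcal V}$ and $\bar\Psi\to\infty$ at infinity. By (F1) the chain is geometrically ergodic, and by (F2) $\int_{x\ge1}e^{\gamma_0\kappa x}\,d\mu_h<\infty$. Finally, Hölder's inequality gives
$$\infty=\int_{x\ge1}e^{\eta\kappa x}\rho\,dx\,dz\le\big(\mathbb E_{\mu_h}[w^s]\big)^{1/s}\Big(\int_{x\ge1}e^{\gamma_0\kappa x}\,d\mu_h\Big)^{1-1/s}.$$
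Hence $\mathbb E_{\mu_h}[w^s]=\infty$. ∎
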